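# Last-Iterate Rates and a Sharp Threshold for Interior Proximal Methods with Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior proximal method with a second order homogeneous kernel $\varphi$ and a constant stepsize. It is applied to a solvable complementarity problem in $\mathbb R^p$ whose operator is maximal monotone, with a domain that meets the open orthant. The kernel belongs to a class containing the usual entropic, logarithmic and square root kernels. First we exhibit a quantity that never increases from one iteration to the next, and we deduce that the method converges however small the positive weight of the quadratic regularization may be. Then, for kernels of class $C^4$ near $1$, we prove that the last iterate has an $O(k^{-1/2})$ residual, uniformly in the operator and the dimension, if and only if $\varphi$ grows quadratically and $\varphi''(1)+\varphi'''(1)\ge0$. Finally, for convex programs with a Lagrange multiplier, we obtain $O(1/k)$ primal estimates at the last iterate for the regularized multiplier methods, and for a bundle implementation with prescribed tolerances.

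## 1. Introduction

We are concerned with the complementarity problem

$$(\mathrm P)\qquad \text{find } u\ge0 \text{ and } g\in T(u) \text{ such that } g\ge0,\ \langle g,u\rangle=0,$$

under the following standing assumption.

**(A)** The operator $T:\mathbb R^p\rightrightarrows\mathbb R^p$ is maximal monotone, its domain meets $\mathbb R^p_{++}$, and the set $S$ of solutions $u$ of (P) is nonempty.

When $T=\partial f$, the problem is to minimize the convex function $f$ on $\mathbb R^p_+$, as happens in Lagrangian duality.

In the classical proximal method with constant stepsize, the lengths of the steps are nonincreasing. Brézis and Lions [5] deduced that the residual of the *last* iterate is $O(k^{-1/2})$, and $O(1/k)$ for a subdifferential, with constants independent of the operator and of the dimension. The first order is tight [8]. Interior proximal methods have the advantage of producing smooth augmented Lagrangians. However, for entropic and Bregman distances, the general primal guarantees concern averages of the iterates (see, e.g., [17] and the recent paper [10]).

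With this difficulty in mind, Auslender, Teboulle and Ben-Tiba [2, 3] introduced the distance-like function

$$d_\varphi(x,y)=\sum_{j=1}^p y_j^2\,\varphi(x_j/y_j),\qquad \varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,\tag{1}$$

where $h$ keeps the iterates positive and $\mu,\nu>0$. Writing $\Psi(x,y)$ for the gradient of $d_\varphi(\cdot,y)$ at $x$, the method with stepsize $\lambda>0$ starts from $x^0\in\mathbb R^p_{++}$ and solves

$$g^k\in T(x^k),\qquad \lambda g^k+\Psi(x^k,x^{k-1})=0,\qquad k\ge1.\tag{2}$$

Nguyen, Nguyen and Strodiot [13] made it implementable for $T=\partial f$ by a bundle technique. Their analysis, like that of [2], assumes

$$\nu\ge\mu h''(1).\tag{3}$$

The convergence theorems for monotone operators in [3, 6, 15], which allow variable stepsizes, also require the quadratic term to dominate. This condition yields a Fejér inequality, and from it one obtains estimates for function values, averages or best iterates (see [1], and [7, 16] for splitting variants). To our knowledge, no substitute for the monotonicity of the steps has been available, and it has not been known whether (3) is needed for monotone operators.

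We answer both questions for a constant stepsize and for a class $\Phi_1$ of kernels, defined in Section 2, which contains all the examples of [13]. Put

$$r_k=\|\min(x^k,\lambda g^k)\|,\qquad d_0=\operatorname{dist}(x^0,S),\qquad \alpha=\lim_{t\to+\infty}\varphi'(t)/t,$$

the minimum being taken componentwise. Thus $r_k$ is the natural residual of (P), and $\alpha>0$ as soon as $\nu>0$. For $\varphi\in\Phi_1$ we prove the following.

- If $\alpha>0$, then $\{x^k\}$ converges to a solution and $r_k=o(k^{-1/2})$. Moreover $r_k\le Cd_0k^{-\gamma}$, where $C,\gamma>0$ depend only on $\varphi$. Condition (3) is not needed.
- If $\varphi$ is $C^4$ near $1$, the estimate $r_k\le Cd_0k^{-1/2}$ holds with $C$ depending only on $\varphi$ if and only if
$$\alpha>0\quad\text{and}\quad\varphi''(1)+\varphi'''(1)\ge0.\tag{4}$$
For the logarithmic–quadratic kernel this is exactly (3). For the entropic kernel every $\nu>0$ is admissible.
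- If $\alpha>0$ and $T=\partial f$, then $r_k\le Cd_0/k$. The order $1/k$ persists under sufficiently small errors, and it passes to the primal iterates in Lagrangian duality.

Section 2 presents the kernels. Section 3 contains the monotone quantity and the convergence theorem. The threshold (4) is established in Section 4, and Section 5 treats bundle and multiplier methods.

## 2. Interior Proximal Method

As in [2, 13], let $\Phi$ be the class of closed proper strictly convex functions $\varphi$ whose domain has interior $(0,+\infty)$, which are $C^2$ there, and which satisfy $\varphi'(0^+)=-\infty$, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)>0$. With $\varphi\in\Phi$ we associate the positive continuous function

$$\rho(t)=\frac{\varphi'(t)}{t-1}\quad(t\neq1),\qquad \rho(1)=\varphi''(1),$$

and we define

$$\Phi_1=\{\varphi\in\Phi:\ \rho(t)\text{ is nonincreasing and }t\rho(t)\text{ is nondecreasing}\}.$$

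The three kernels of [13],

$$h_1(t)=t\log t-t+1,\qquad h_2(t)=-\log t+t-1,\qquad h_3(t)=2(\sqrt t-1)^2,$$

belong to $\Phi_1$. Indeed, the corresponding functions $\rho$ are $\int_0^1(1-s+st)^{-1}ds$, $1/t$ and $2/(t+\sqrt t)$. If $h\in\Phi_1$, then the function $\varphi$ in (1) belongs to $\Phi_1$ for all $\mu>0$ and $\nu\ge0$.

From now on $\varphi\in\Phi_1$. Dividing $\varphi$ and $\lambda$ by $\varphi''(1)$ leaves the iterates unchanged and alters $r_k$ by at most a factor depending on $\varphi$. So **we assume $\varphi''(1)=1$**. Replacing $T$ by $\lambda T$, **we also take $\lambda=1$ in the proofs and examples**. The letter $C$ denotes positive constants which depend only on $\varphi$ and may change from line to line.

We have $\alpha=\inf\rho\in[0,1]$, and $\rho(t)$ lies between $1$ and $1/t$. Hence

$$1-1/t\le\varphi'(t)\le t-1\qquad\forall t>0,\tag{5}$$

so that $\Phi_1$ is a subclass of the class $\Phi_0$ of [13]. The map $\Psi$ acts componentwise, and for positive scalars

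$$\Psi(b,a)=a\varphi'(b/a)=\rho(b/a)(b-a).$$

**Lemma 2.1.** *Let $a,b>0$, $y\ge0$ and $\delta=b-a$. Then*

$$\Psi(b,a)(b-y)\ge\delta(a-y),\tag{6}$$

$$\Psi(b,a)(b-y)\ge\alpha\delta^2-2|\delta|\,|a-y|,\tag{7}$$

$$|\min(b,-\Psi(b,a))|^2\le2\min\{2,\rho(b/a)\}\,\delta^2.\tag{8}$$

**Proof.** Write $\rho=\rho(b/a)$. By (5), $b\Psi(b,a)\ge a\delta$ and $\Psi(b,a)\le\delta$. This gives (6), as in [2].

For (7) there are three cases. If $\delta\ge0$, the left side equals $\rho\delta^2+\rho\delta(a-y)$ with $\alpha\le\rho\le1$. If $\delta<0$ and $b\le y$, then $\rho\ge1$ and the left side is at least $\delta(b-y)=\delta^2+\delta(a-y)$. If $y<b<a$, then $|\delta|\le|a-y|$ and (7) follows from (6).

For (8), if $b\ge a/2$, then $\rho\le2$ and the left side is at most $\rho^2\delta^2$. If $b<a/2$, it is at most $b^2\le\delta^2$, while $\rho\ge1$. □

We use two classical facts. The sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other [14]. A maximal monotone operator plus a positive multiple of the identity is surjective [12]. Note also that monotonicity and the definition of $S$ give

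$$\langle g,x-u\rangle\ge0\qquad\text{for all } u\in S,\ x\ge0,\ g\in T(x).\tag{9}$$

**Proposition 2.2.** *Under (A), the scheme (2) defines a unique sequence in $\mathbb R^p_{++}$.*

**Proof.** Fix $a\in\mathbb R^p_{++}$ and $u\in S$. The operator $\Psi(\cdot,a)$ is the subdifferential of $d_\varphi(\cdot,a)$ and has domain $\mathbb R^p_{++}$. So $T+\Psi(\cdot,a)$ is maximal monotone. It is strictly monotone, hence it has at most one zero.

For $\varepsilon>0$, let $b^\varepsilon$ solve $0\in T(b)+\Psi(b,a)+\varepsilon(b-u)$. By (9), $\langle\Psi(b^\varepsilon,a),b^\varepsilon-u\rangle\le0$. Each function $t\mapsto\Psi(t,a_j)(t-u_j)$ tends to $+\infty$ with $t$ and, by (6), is bounded below on bounded sets. Therefore $\{b^\varepsilon\}$ is bounded. The graph being closed, any limit point as $\varepsilon\to0$ is a zero. □

## 3. Convergence of the Last Iterate

Fix $u\in S$ and set, for $k\ge1$,

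$$\Delta^k=x^k-x^{k-1},\qquad s^k=\Delta^{k+1}-\Delta^k,$$

$$E_k=\langle\Psi(x^k,x^{k-1}),\Delta^k\rangle,\qquad Q_k=\langle\Delta^k,u-x^{k-1}\rangle.$$

From $g^k=-\Psi(x^k,x^{k-1})$ and Lemma 2.1 we obtain

$$r_k\le2\|\Delta^k\|,\qquad r_k^2\le2E_k,\qquad\alpha\|\Delta^k\|^2\le E_k,\qquad\langle g^k,x^k-u\rangle\le Q_k.\tag{10}$$

We also have the identity

$$\|x^k-u\|^2=\|x^{k-1}-u\|^2-2Q_k+\|\Delta^k\|^2.\tag{11}$$

Combining (9) with (10) and with (7) gives

$$Q_k\ge0,\qquad\alpha\|\Delta^k\|\le2\|x^{k-1}-u\|.\tag{12}$$

The last term of (11) has the wrong sign for a Fejér argument. We will control it by means of the following inequality between three consecutive values of one coordinate.

**Lemma 3.1.** *For all $a,b,c>0$,*

$$2\Psi(b,a)(c-b)\le\Psi(b,a)(b-a)+\Psi(c,b)(c-b)-\frac\alpha2(a-2b+c)^2.$$

**Proof.** Put $\delta=b-a$, $\delta'=c-b$, $s=\delta'-\delta$, $\rho_1=\rho(b/a)$ and $\rho_2=\rho(c/b)$. The assertion reads

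$$\rho_1s^2+(\rho_2-\rho_1)\delta'^2\ge\frac\alpha2s^2.$$

This is clear if $\rho_2\ge\rho_1$. Otherwise $c/b>b/a$, that is, $\xi:=ac-b^2>0$. Since $t\rho(t)$ is nondecreasing, $\theta:=\rho_2/\rho_1$ belongs to $[b^2/(ac),1]$. As $\rho_2\ge\alpha$, it suffices to prove

$$s^2-(1-\theta)\delta'^2\ge\frac\theta2s^2.$$

This inequality is affine in $\theta$ and holds at $\theta=1$. At $\theta=b^2/(ac)$ we use the identities

$$as=\xi+\delta^2,\qquad bs=\xi+\delta\delta',\qquad cs=\xi+\delta'^2.$$

They give

$$acs^2-\xi\delta'^2=\xi^2+\xi\delta^2+\delta^2\delta'^2\ge\tfrac12(\xi+\delta\delta')^2=\tfrac12b^2s^2,$$

which is the required inequality multiplied by $ac$. □

**Proposition 3.2.** *For all $k\ge1$,*

$$E_{k+1}+\frac\alpha2\|s^k\|^2\le E_k,\tag{13}$$

$$E_{k+1}\le\langle\Delta^k,\Delta^k+\Delta^{k+1}\rangle.\tag{14}$$

*If $\alpha>0$, then $E_{k+1}\le3\alpha^{-1}\|\Delta^k\|^2$.*

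**Proof.** Since $\langle g^{k+1}-g^k,\Delta^{k+1}\rangle\ge0$, we have

$$E_{k+1}\le\langle\Psi(x^k,x^{k-1}),x^{k+1}-x^k\rangle.$$

By Lemma 3.1, the right side is at most $\frac12(E_k+E_{k+1})-\frac\alpha4\|s^k\|^2$, whence (13). By (6) with $y=x^{k+1}_j$, it is also at most $\langle\Delta^k,x^{k+1}-x^{k-1}\rangle$, whence (14). The last assertion follows from (14) and

$$\langle\Delta^k,\Delta^{k+1}\rangle\le\frac1{2\alpha}\|\Delta^k\|^2+\frac12E_{k+1}.\qquad\square$$

**Remark 3.3.** When (3) is strict, an explicit rate follows at once. Let $\varphi$ be given by (1) with $h\in\Phi_1$, $h''(1)=1$, $\mu+\nu=1$ and $\nu>\mu$. Applying (6) to $h$ and using (9), we recover the Fejér inequality of [2],

$$(\nu-\mu)\|\Delta^k\|^2\le\|x^{k-1}-u\|^2-\|x^k-u\|^2.$$

By (14), $\sum_{k\ge2}E_k\le2d_0^2/(\nu-\mu)$. Then (13) and (10) give

$$r_{k+1}\le\frac{2d_0}{\sqrt{(\nu-\mu)k}}.$$

In general we group the iterations in blocks $B_i=\{k:2^i<k\le2^{i+1}\}$, $i\ge0$, and put

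$$D_i=\max_{0\le k\le2^i}\|x^k-u\|,\qquad w_i=2^{-i}D_i^2,\qquad e_i=E_{2^i+1},\qquad V_i=\sum_{k\in B_i}\|\Delta^k\|^2.$$

For the rest of this section $\alpha>0$. By (12), $D_0\le C\|x^0-u\|$. We may suppose $x^0\neq u$, since otherwise the sequence is constant.

**Proposition 3.4.** *Let $\alpha>0$. There is $\vartheta\in(0,1)$, depending only on $\varphi$, such that for $0\le i\le l$,*

$$e_i\le Cw_i,\qquad V_i\le CD_i^2,\qquad D_{i+1}\le CD_i,\qquad w_l\le C\vartheta^{\,l-i}w_i.$$

**Proof.** We proceed in three steps.

(i) *Estimates on one block.* By (10), (11), (12) and Proposition 3.2,

$$D_{i+1}^2\le D_i^2+V_i,\qquad\frac\alpha3\,2^ie_{i+1}\le V_i\le\frac1\alpha\,2^ie_i,\qquad\sum_{k\in B_i}\|s^k\|^2\le\frac2\alpha(e_i-e_{i+1}).\tag{15}$$

Let $n=2^i$. Summation by parts gives

$$\sum_{k\in B_i}\Delta^k(\Delta^k)^T=(x^{2n}-u)(\Delta^{2n+1})^T-(x^n-u)(\Delta^{n+1})^T-\sum_{k\in B_i}(x^k-u)(s^k)^T.$$

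Both $\|\Delta^{n+1}\|^2$ and $\|\Delta^{2n+1}\|^2$ are at most $e_i/\alpha$. By (15) and the Cauchy–Schwarz inequality, we can therefore write

$$\sum_{k\in B_i}\Delta^k(\Delta^k)^T=\sum_{q=2^i}^{2^{i+1}}(x^q-u)(\zeta^{i,q})^T,\qquad\sum_q\|\zeta^{i,q}\|\le C\sqrt{e_i+2^i(e_i-e_{i+1})}.\tag{16}$$

Taking traces, we obtain

$$V_i\le CD_{i+1}\sqrt{e_i+2^i(e_i-e_{i+1})}.\tag{17}$$

(ii) *The first three inequalities.* By (15) and (17), $2^{i+1}e_{i+1}\le CD_{i+1}\sqrt{2^ie_i}$. Since $D_i\le D_{i+1}$, this implies

$$e_{i+1}/w_{i+1}\le C\sqrt{e_i/w_i}.$$

Moreover $e_0=E_2\le C\|\Delta^1\|^2\le Cw_0$. By induction, $e_i/w_i$ is bounded by a constant depending only on $\varphi$. The bounds on $V_i$ and $D_{i+1}$ now follow from (15).

(iii) *Decay of $w_i$.* By (17),

$$V_i\le\tfrac14D_{i+1}^2+C\,[e_i+2^i(e_i-e_{i+1})].$$

Inserting this in the first inequality of (15), we find a constant $C_1$ such that

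$$w_{i+1}\le\tfrac23w_i+C_1(2^{-i}e_i+e_i-e_{i+1}).$$

Set $W_i=w_i+C_1e_i$. By (ii), $w_i\ge3c_1W_i$ for some $c_1\in(0,1/3]$ depending only on $\varphi$. Hence

$$W_{i+1}\le W_i-\tfrac13w_i+2^{-i}C_1e_i\le(1-c_1+2^{-i})W_i.$$

Since $\sum2^{-i}<+\infty$, it follows that $W_l\le C(1-c_1)^{l-i}W_i$. We take $\vartheta=1-c_1$. □

**Theorem 3.5.** *Assume (A). Let $\varphi\in\Phi_1$ with $\alpha>0$, and let $\{x^k\}$ be generated by (2). There are $C,\gamma>0$, depending only on $\varphi$, such that:*

1. *$r_k\le Cd_0k^{-\gamma}$ for all $k\ge1$;*
2. *$\|x^k-u\|+\sqrt k\,r_k\le(2p)^{Cp}\|x^0-u\|$ for all $u\in S$ and $k\ge1$;*
3. *$\{x^k\}$ converges to a point of $S$, and $r_k=o(k^{-1/2})$.*

*In particular, this holds for the kernel (1) with any $h\in\Phi_1$ and any $\mu,\nu>0$.*

**Proof.** (1) By (10) and (12), $r_1\le C\|x^0-u\|$. For $k\in B_i$, Proposition 3.4 gives

$$r_k^2\le2e_i\le C2^{-i}D_i^2\le C\vartheta^iD_0^2.\tag{18}$$

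It remains to take for $u$ the projection of $x^0$ on $S$.

(2) Consider the positive semidefinite matrices

$$A_i=D_i^{-2}\sum_{k\in B_i}\Delta^k(\Delta^k)^T,\qquad\tau_i=\operatorname{tr}A_i=V_i/D_i^2\le C.$$

We show that distant blocks move in almost orthogonal directions, and we deduce that $\sum\tau_i<+\infty$.

a. *For $i<l$ and $2^l\le q\le2^{l+1}$,*

$$\sum_{k\in B_i}|\langle\Delta^k,x^q-u\rangle|\le CD_l\,(D_i+2^i\sqrt{w_l}).\tag{19}$$

Let $k\in B_i$. From $\langle g^k-g^q,x^k-x^q\rangle\ge0$ and (6), used at iterations $k$ and $q$, we get

$$\langle\Delta^k,x^{k-1}-x^q\rangle+\langle\Delta^q,x^{q-1}-x^k\rangle\le0.$$

Here $\|\Delta^q\|^2\le e_{l-1}/\alpha\le Cw_l$, because $w_{l-1}\le2w_l$. Also $\|x^{q-1}-x^k\|\le2D_{l+1}\le CD_l$. Consequently

$$\langle\Delta^k,x^q-u\rangle=-Q_k-\langle\Delta^k,x^{k-1}-x^q\rangle\ge-Q_k-CD_l\sqrt{w_l}.$$

By (11), $2\sum_{k\in B_i}Q_k\le D_i^2+V_i\le CD_i^2$. So the negative parts of the numbers $\langle\Delta^k,x^q-u\rangle$, $k\in B_i$, have sum at most $C(D_i^2+2^iD_l\sqrt{w_l})$. The sum of the numbers themselves telescopes and is at most $CD_iD_l$. This proves (19).

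b. *For $i<l$, $\operatorname{tr}(A_iA_l)\le C(2^{-i/2}+\vartheta^{(l-i)/2})$.*

We use (16) for the block $B_l$, with $\sum_q\|\zeta^{l,q}\|\le CD_l$. For $k\in B_i$ we have $\|\Delta^k\|\le C\sqrt{w_i}$. Then (19) gives

$$D_i^2D_l^2\operatorname{tr}(A_iA_l)=\sum_q\sum_{k\in B_i}\langle\Delta^k,x^q-u\rangle\langle\Delta^k,\zeta^{l,q}\rangle\le C\sqrt{w_i}\,D_l^2\,(D_i+2^i\sqrt{w_l}).$$

Thus $\operatorname{tr}(A_iA_l)\le C(2^{-i/2}+\sqrt{w_l/w_i})$, and Proposition 3.4 applies.

c. *$\sum_i\tau_i\le Cp\log(2p)$.*

Let $0<\tau\le1$. By part b, there is a positive integer $L\le C\log(2p/\tau)$ such that $\operatorname{tr}(A_iA_l)\le\tau^2/(2p)$ whenever $i\ge L$ and $l-i\ge L$.

Suppose that more than $2pL$ indices satisfy $\tau_i\ge\tau$. We can select $2p$ of them which are at least $L$ and differ pairwise by at least $L$. Let $A$ be the sum of the corresponding matrices $A_i/\tau_i$. Then $\operatorname{tr}A=2p$, so $\operatorname{tr}(A^2)\ge(\operatorname{tr}A)^2/p=4p$. On the other hand, since $\operatorname{tr}(A_i^2)\le\tau_i^2$,

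$$\operatorname{tr}(A^2)\le2p+\frac{2p(2p-1)}{2p}<4p.$$

This contradiction shows that at most $Cp\log(2p/\tau)$ indices satisfy $\tau_i\ge\tau$. We integrate this bound with respect to $\tau$, recalling that $\tau_i\le C$.

d. *Conclusion.* By (15), $D_{i+1}^2\le(1+\tau_i)D_i^2$. Hence $D_i\le(2p)^{Cp}D_0$, and assertion (2) follows from (18).

(3) By parts c and d, $\sum_i V_i=\sum_i\tau_iD_i^2<+\infty$. So $\sum\|\Delta^k\|^2<+\infty$. By Proposition 3.2, the sequence $\{E_k\}$ is summable and nonincreasing. Thus $kE_k\to0$, and $r_k=o(k^{-1/2})$.

Let $\bar x$ be a limit point of the bounded sequence $\{x^k\}$, and let $N$ be the normal cone operator of $\mathbb R^p_+$. By (A), $T+N$ is maximal monotone, and its set of zeros is $S$. For $v\in(T+N)(y)$, monotonicity and (6) give

$$\langle v,y-x^k\rangle\ge\langle g^k,y-x^k\rangle\ge\langle\Delta^k,x^{k-1}-y\rangle\to0.$$

Hence $\langle v,y-\bar x\rangle\ge0$, and $\bar x\in S$ by maximality. Finally, (11) and (12) with $u=\bar x$ give

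$$\|x^k-\bar x\|^2\le\|x^{k-1}-\bar x\|^2+\|\Delta^k\|^2.$$

So $\|x^k-\bar x\|$ has a limit, which must be $0$. □

## 4. The Threshold for a Uniform Rate

We now determine when the factor $(2p)^{Cp}$ can be replaced by a constant. The next lemma is a discrete form of the inequality $\int a'^4/a^2\le C\int a''^2$ for positive functions, due to Lions and Villani [11].

**Lemma 4.1.** *Let $a,b,c>0$, $\delta=b-a$, $\delta'=c-b$ and $s=\delta'-\delta$. Then*

$$\Big(\frac{\delta^2}{a+b}\Big)^2\le4\Big(\frac{\delta^3}{a+b}-\frac{\delta'^3}{b+c}\Big)+200s^2.$$

**Proof.** Put $\sigma=a+b$, $\sigma'=b+c$ and $\omega=\delta^2/\sigma$. We have $|\delta|\le\sigma$ and $|\delta'|\le\sigma'$. If $|\delta|\le2|s|$, then $|\delta'|\le3|s|$ and the inequality holds even with $56$ in place of $200$.

Let then $|s|<|\delta|/2$. In this case $\delta(\delta+\delta')\ge\frac32\delta^2$ and $|\delta'^3-\delta^3|\le5\delta^2|s|$. Moreover $\sigma'-\sigma=\delta+\delta'$ and $|\delta+\delta'|\le3\min(|\delta|,|\delta'|)$, so that $\frac14\le\sigma/\sigma'\le4$. Therefore

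$$\frac{\delta^3}\sigma-\frac{\delta'^3}{\sigma'}=\frac{\delta^3(\delta+\delta')}{\sigma\sigma'}-\frac{\delta'^3-\delta^3}{\sigma'}\ge\frac\sigma{\sigma'}\Big(\frac32\omega^2-5\omega|s|\Big)\ge\frac\sigma{\sigma'}\Big(\omega^2-\frac{25}2s^2\Big)\ge\frac{\omega^2}4-50s^2.\qquad\square$$

The two following propositions describe what happens when (4) fails.

**Proposition 4.2.** *Let $\alpha=0$. For every $J\ge6$, there are a monotone affine operator on $\mathbb R^2$, a solution $u$ and a starting point such that $\|x^0-u\|\le6$, $\|x^1-u\|\ge J$, and $r_k\ge1/2$ for $1\le k\le J/6$.*

**Proof.** Let $T(x)=J^{-1}(x_2-5,\,-x_1)$ and $u=(0,5)$. Since $\alpha=0$, we have $\Psi(b,a)\to0$ as $a\to0^+$. By (5), $\Psi(J,1)\ge1/J$ and $\Psi(4,2)\ge1$. So there is $x^0\in(0,1]\times(0,2]$ with

$$\Psi(J,x_1^0)=1/J,\qquad\Psi(4,x_2^0)=1.$$

Then $x^1=(J,4)$ and $E_1\le5$. By (13), $E_k\le5$ for all $k$. As $\rho\ge1$ on $(0,1]$, no coordinate decreases by more than $\sqrt5$ in one iteration. For $k\le J/6$ we thus have $x_1^k\ge J/2$, and $g_2^k\le-1/2$. □

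In the second example the method discretizes a transport equation. Over long times the transported profile obeys a viscous Hamilton–Jacobi equation, which the Hopf–Cole transformation [9] reduces to the heat equation. The resulting conservation law concerns the $L^\beta$ norm with $\beta=1-\varphi'''(1)$, so the $L^2$ norm can grow when $\beta>2$. The comparison argument in part b below is the usual one for monotone schemes (see, e.g., [4]).

**Proposition 4.3.** *Let $\alpha>0$ and let $\varphi$ be $C^4$ near $1$. There are $c_0>0$ and $\gamma'\ge0$, with $\gamma'>0$ if $\varphi'''(1)<-1$, having the following property. For every sufficiently large perfect square $p$, there are a monotone linear operator on $\mathbb R^p$ and a starting point for which*

$$\sqrt p\;r_p\ge\operatorname{dist}(x^p,S)\ge c_0\,p^{\gamma'}\|x^0\|.$$

**Proof.** Let $p=m^2$ and $\varepsilon=1/m$. With indices taken modulo $p$, define

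$$(Tx)_j=m(x_j-x_{j-1}).$$

This operator is monotone. The components of $Tx$ have sum zero, so $S$ consists of the nonnegative constant vectors.

Put $\beta=1-\varphi'''(1)$, which belongs to $[1,3]$ by (5). Let $\eta=m^{-1/50}$ if $\beta>2$, and $\eta=1$ otherwise. Using the periodic heat kernel

$$K(t,s)=\sum_{n\in\mathbb Z}\frac{e^{-(s+n)^2/(2t)}}{\sqrt{2\pi t}}=\sum_{n\in\mathbb Z}e^{-2\pi^2n^2t}\cos(2\pi ns),$$

we define on $[0,1]\times\mathbb R$

$$H(t,s)=\eta+K(t+\eta,s),\qquad U=\beta^{-1}\log H.$$

Since $H_t=\frac12H_{ss}$, we have

$$U_t=\tfrac12U_{ss}+\tfrac\beta2U_s^2.\tag{20}$$

The partial derivatives of $H$ of order at most three are bounded by $C\eta^{-7/2}$, and $H\ge\eta$. So those of $U$ of orders one to three are bounded by a number $M=C\eta^{-14}\ge1$. In particular $M^3\varepsilon\to0$ as $m\to+\infty$. We set

$$y_j^k=\exp U(k\varepsilon^2,\ j\varepsilon^2-k\varepsilon),\qquad0\le k\le p,$$

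and start the method at $x^0=y^0$.

a. *The sequence $\{y^k\}$ almost satisfies (2).*

Let $\chi(\ell)=e^{-\ell}\varphi'(e^\ell)=\rho(e^\ell)(1-e^{-\ell})$. After division by $x_j^k$, the scheme (2) reads

$$\chi\Big(\log\frac{x_j^k}{x_j^{k-1}}\Big)+m\Big(1-\frac{x_{j-1}^k}{x_j^k}\Big)=0.\tag{21}$$

Near $0$ we have $\chi(\ell)=\ell-\frac\beta2\ell^2+O(|\ell|^3)$. Evaluating the derivatives at $(k\varepsilon^2,j\varepsilon^2-k\varepsilon)$, Taylor's formula and (20) give

$$\log\frac{y_j^k}{y_j^{k-1}}=-\varepsilon U_s+\varepsilon^2\big(U_t-\tfrac12U_{ss}\big)+O(M\varepsilon^3)=-\varepsilon U_s+\tfrac\beta2\varepsilon^2U_s^2+O(M\varepsilon^3),$$

$$m\Big(1-\frac{y_{j-1}^k}{y_j^k}\Big)=\varepsilon U_s+O(M^2\varepsilon^3).$$

The constants in these expansions depend only on $\varphi$. Hence the left side of (21), evaluated on $\{y^k\}$, is $O(M^3\varepsilon^3)$.

b. *For large $m$, $|\log(x_j^k/y_j^k)|\le CM^3\varepsilon$ for all $j$ and all $k\le p$.*

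Fix $k\ge1$ and let $j$ maximize $x_j^k/y_j^k$. Then $x_{j-1}^k/x_j^k\le y_{j-1}^k/y_j^k$. Put $\ell=\log(y_j^k/y_j^{k-1})$ and $\ell'=\log(x_j^k/x_j^{k-1})$. By (21) and part a,

$$\chi(\ell')\le\chi(\ell)+CM^3\varepsilon^3,\qquad|\ell|\le CM\varepsilon.$$

Choose $\ell_0>0$ such that $\chi'\ge1/2$ on $[-\ell_0,\ell_0]$. Outside this interval, $\chi$ has the sign of its argument and modulus at least $\alpha(1-e^{-\ell_0})$. For large $m$ we deduce first that $\ell'<\ell_0$, and then that $\ell'\le\ell+CM^3\varepsilon^3$.

So $\max_j\log(x_j^k/y_j^k)$ increases by at most $CM^3\varepsilon^3$ at each iteration. By the symmetric argument, the minimum decreases by at most the same amount. There are $p=\varepsilon^{-2}$ iterations, and the claim follows.

c. *Conclusion.* We have $y_j^p=H(1,j/p)^{1/\beta}$. As $m\to+\infty$, the function $H(1,\cdot)$ converges uniformly to a positive, continuous, nonconstant function. By part b, $\operatorname{dist}(x^p,S)\ge\sqrt p/C$ for large $m$.

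By parts a and b, the ratios $x_j^k/x_j^{k-1}$ tend uniformly to $1$. So (21) gives

$$|g_j^k|\le x_j^k\qquad(1\le k\le p),\tag{22}$$

and $r_p=\|Tx^p\|$. The smallest nonzero singular value of the circulant matrix $T$ is $2m\sin(\pi/p)\ge4/m$. This proves the first inequality.

Since $|U_s|\le M$,

$$\frac1p\|x^0\|^2\le e^{2M/p}\int_0^1H(0,s)^{2/\beta}ds.$$

If $\beta\le2$, the right side is bounded and we take $\gamma'=0$. If $\beta>2$, the function $t\mapsto t^{2/\beta}$ is subadditive, so the integral is at most

$$\eta^{2/\beta}+\int_{\mathbb R}\Big(\frac{e^{-s^2/(2\eta)}}{\sqrt{2\pi\eta}}\Big)^{2/\beta}ds\le C\eta^{1/2-1/\beta}.$$

As $\eta=p^{-1/100}$, the second inequality holds with $\gamma'=(1/2-1/\beta)/200$. □

**Theorem 4.4.** *Let $\varphi\in\Phi_1$ be of class $C^4$ near $1$. The following statements are equivalent.*

1. *$\alpha>0$ and $\varphi''(1)+\varphi'''(1)\ge0$.*
2. *There is $C$ such that $r_k\le Cd_0/\sqrt k$ for all $k\ge1$.*
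3. *There is $C$ such that $\|x^k-u\|\le C\|x^0-u\|$ for all $k\ge1$ and $u\in S$.*

*In the last two statements, $\{x^k\}$ is generated by the scheme (2), and the same constant must serve for every $p$, every $T$ satisfying (A), every $\lambda>0$ and every $x^0\in\mathbb R^p_{++}$.*

**Proof.** If the first statement fails, the other two fail by Proposition 4.2, or by Proposition 4.3 with $u=0$. Suppose that the first statement holds.

a. *A refined Fejér inequality.* Near $t=1$,

$$t\varphi'(t)-\frac{t^2-1}2=\frac{1+\varphi'''(1)}2(t-1)^2+O(|t-1|^3).$$

By (5), the left side is at least $-\frac12(t-1)^2$ for every $t>0$. Since $|t-1|/(1+t)$ is bounded away from zero outside any neighborhood of $1$, we obtain

$$t\varphi'(t)\ge\frac{t^2-1}2-C\frac{|t-1|^3}{1+t}\qquad\forall t>0.$$

Together with $\Psi(b,a)\le b-a$, this gives, for $y\ge0$,

$$\Psi(b,a)(b-y)\ge\frac{(b-y)^2-(a-y)^2}2-C\frac{|b-a|^3}{a+b}.$$

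Let $\omega_j^k=(\Delta_j^k)^2/(x_j^{k-1}+x_j^k)$. Summing over the coordinates and using (9), we get

$$\|x^k-u\|^2\le\|x^{k-1}-u\|^2+C\|\Delta^k\|\,\|\omega^k\|.\tag{23}$$

b. *$D_i\le CD_0$ for all $i$.* We sum Lemma 4.1 over the coordinates and over $k\in B_i$. The cubic terms telescope, and (15) yields

$$\sum_{k\in B_i}\|\omega^k\|^2\le4\|\Delta^{2^i+1}\|^2+4\|\Delta^{2^{i+1}+1}\|^2+200\sum_{k\in B_i}\|s^k\|^2\le Ce_i.$$

By (23), the Cauchy–Schwarz inequality and Proposition 3.4,

$$D_{i+1}^2\le D_i^2+C\sqrt{V_ie_i}\le(1+C2^{-i/2})D_i^2.$$

The product of these factors converges.

Since $D_0\le C\|x^0-u\|$, part b proves the third statement. The second follows from (18) and the bound $r_1\le Cd_0$. □

Table 4.1 gives the outcome for the three usual kernels. Condition (3) asks for $\nu\ge\mu$ in each case.

| $h$ | $h'''(1)$ | Condition (4) |
|---|---|---|
| $t\log t-t+1$ | $-1$ | $\nu>0$ |
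| $2(\sqrt t-1)^2$ | $-3/2$ | $\nu\ge\mu/2$ |
| $-\log t+t-1$ | $-2$ | $\nu\ge\mu$ |

Table 4.1: Exact range of the uniform rate for $\varphi=\mu h+\frac\nu2(t-1)^2$, with $\mu>0$ and $\nu\ge0$.

**Remark 4.5.** By Proposition 4.3, the exponent $1/2$ in Theorem 4.4 cannot be improved. When $\alpha>0$ and $\varphi''(1)+\varphi'''(1)<0$, the supremum of the exponents $\gamma$ allowed in Theorem 3.5 lies strictly between $0$ and $1/2$.

In the latter case, finite dimension is essential for convergence. Choose dimensions $p_n$ with $c_0p_n^{\gamma'}\ge4^n$. By homogeneity, we may scale the corresponding starting points to have norm $2^{-n}$. The direct sum of the operators is maximal monotone on $\ell^2$ and vanishes at $0$. For each $k$, both $x^k$ and $g^k$ belong to $\ell^2$, by (12) and (22). Yet $\|x^{p_n}\|\ge2^n$.

## 5. Bundle and Multiplier Methods

For minimization problems, the condition on $\varphi'''(1)$ disappears and the rate improves. Let $f$ be a closed proper convex function with a minimizer $u$ on $\mathbb R^p_+$, with $f(u)$ finite. We consider the inexact scheme of [2, 13],

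$$g^k\in\partial_{\varepsilon_k}f(x^k),\qquad\lambda g^k+\Psi(x^k,x^{k-1})=0.\tag{24}$$

Estimates of function values like the one below are classical under (3) (see [1, 2]). Our concern is the estimate of the last step and the last residual.

**Theorem 5.1.** *Let $\varphi\in\Phi_1$ with $\alpha>0$, let $\{x^k\}\subset\mathbb R^p_{++}$ satisfy (24), and suppose that*

$$\Gamma^2:=\|x^0-u\|^2+\lambda\sum_{k\ge1}k^2\varepsilon_k<+\infty.$$

*Then, for all $k\ge1$ and with $C$ depending only on $\varphi$,*

$$\|x^k-u\|\le C\Gamma,\qquad f(x^k)-f(u)\le\frac{C\Gamma^2}{\lambda k},\qquad r_k\le2\|\Delta^k\|\le\frac{C\Gamma}k.$$

**Proof.** We take $\lambda=1$ and put $F_k=f(x^k)-f(u)\ge0$. Relations (10) and (11) remain valid. The $\varepsilon_k$-subgradient inequality at $u$ and at $x^{k-1}$ gives

$$F_k\le\langle g^k,x^k-u\rangle+\varepsilon_k\le Q_k+\varepsilon_k\qquad(k\ge1),\tag{25}$$

$$E_k\le F_{k-1}-F_k+\varepsilon_k\qquad(k\ge2).\tag{26}$$

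By (7) and (25), $\alpha\|\Delta^1\|^2-2\|\Delta^1\|\,\|x^0-u\|\le\varepsilon_1$. So $\|\Delta^1\|\le C\Gamma$, and then $F_1\le C\Gamma^2$. Summing (26) gives $\sum\|\Delta^k\|^2\le C\Gamma^2$. Summing (11) and using (25), we obtain

$$\|x^n-u\|^2+2\sum_{k=1}^nF_k\le C\Gamma^2.$$

Let $n\ge2$. Multiplying (26) by $k-1$ and summing yields

$$\sum_{k=2}^n(k-1)E_k+(n-1)F_n\le\sum_{k=1}^{n-1}F_k+\sum_{k=2}^n(k-1)\varepsilon_k\le C\Gamma^2.\tag{27}$$

This proves the first two estimates.

Since $\langle g^{k+1}-g^k,\Delta^{k+1}\rangle\ge-\varepsilon_k-\varepsilon_{k+1}$, Lemma 3.1 gives $E_{k+1}\le E_k+2(\varepsilon_k+\varepsilon_{k+1})$. Thus $E_n\le E_k+4\sum_{l=k}^n\varepsilon_l$ for $k\le n$. Inserting this in (27), we get

$$\frac{n(n-1)}2E_n\le C\Gamma^2+2\sum_l l^2\varepsilon_l\le C\Gamma^2,$$

and (10) completes the proof. □

Consider now the convex program

$$v^*=\inf\{f_0(z):\ z\in Z,\ G(z)\le0\},$$

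where $Z$ is a nonempty closed convex set and $f_0,G_1,\dots,G_p$ are finite convex functions. Put

$$L(z,x)=f_0(z)+\langle x,G(z)\rangle,\qquad f(x)=-\inf_{z\in Z}L(z,x).$$

We suppose that $v^*$ is finite and that there is a Lagrange multiplier, that is, $u\ge0$ with $-f(u)=v^*$. Each of the two following methods realizes (24) and provides points $z^k\in Z$ such that

$$G(z^k)\le-g^k,\qquad f_0(z^k)\le-f(x^k)+\langle g^k,x^k\rangle+\varepsilon_k.\tag{28}$$

*The multiplier method of [2].* Take a minimizer $z^k$ over $Z$, supposed to exist, of

$$f_0(z)+\lambda^{-1}\sum_{j=1}^p(x_j^{k-1})^2\,\varphi^*\big(\lambda G_j(z)/x_j^{k-1}\big),$$

and set $x_j^k=x_j^{k-1}(\varphi^*)'\big(\lambda G_j(z^k)/x_j^{k-1}\big)$. The optimality condition says that $z^k$ minimizes $L(\cdot,x^k)$ on $Z$. Hence (24) and (28) hold with $g^k=-G(z^k)$ and $\varepsilon_k=0$.

*The bundle method of [13], with prescribed tolerances.* Let $Z$ be compact, let $\varphi$ have the form (1) with $h\in\Phi_1$ and $\mu,\nu>0$, and choose $\varepsilon_k>0$, for instance $\varepsilon_k=k^{-4}$. At each trial point $y^i$ the oracle returns a cut $-L(z,\cdot)$, where $z$ minimizes $L(\cdot,y^i)$. The model $\widehat f^i$ is the maximum of the cuts already collected, and $y^i$ minimizes $\widehat f^i+\lambda^{-1}d_\varphi(\cdot,x^{k-1})$. In place of the descent test of [13], we accept $x^k=y^i$ when

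$$f(y^i)-\widehat f^i(y^i)\le\varepsilon_k.$$

Proposition 3.3 of [13], which does not use (3), states that the left side tends to $0$ if only null steps are made. So the test is met after finitely many of them, and the aggregate subgradient $g^k$ then satisfies (24). The aggregate linearization is a convex combination of the active cuts. Let $z^k$ be the same combination of the corresponding points of $Z$. Then (28) follows from the convexity of $f_0$ and $G$.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $u$ be a Lagrange multiplier and let $z^k\in Z$ satisfy (28). Then, for all $k\ge1$,*

$$\|\max(G(z^k),0)\|\le\frac{C\Gamma}{\lambda k},\qquad|f_0(z^k)-v^*|\le\frac{C\Gamma(\Gamma+\|u\|)}{\lambda k}.$$

**Proof.** By (28), $\lambda\|\max(G(z^k),0)\|\le r_k$, which gives the first estimate. From $v^*\le L(z^k,u)$ we deduce $f_0(z^k)-v^*\ge-\|u\|r_k/\lambda$. Finally $-f(x^k)\le v^*$, and (6) with $y=0$ gives $\lambda\langle g^k,x^k\rangle\le\|\Delta^k\|\,\|x^{k-1}\|$. The upper bound on $f_0(z^k)-v^*$ follows from (28) and Theorem 5.1. □

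Thus, for any positive weight of the quadratic term, these methods have the last-iterate order $1/k$ of the quadratic multiplier method, with a constant $C$ independent of the number of constraints. For the bundle method, $k$ counts serious steps only.

Our results do not cover variable stepsizes, kernels of $\Phi_0$ outside $\Phi_1$, or the original descent test of [13]. For general monotone operators, we also leave open the exact uniform exponent below the threshold, and the convergence of $\{x^k\}$ in fixed dimension when $\alpha=0$.

## References

[1] A. Auslender, M. Teboulle: Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006) 697–725.

[2] A. Auslender, M. Teboulle, S. Ben-Tiba: Interior proximal and multiplier methods based on second order homogeneous kernels, Math. Oper. Res. 24 (1999) 645–668.

[3] A. Auslender, M. Teboulle, S. Ben-Tiba: A logarithmic-quadratic proximal method for variational inequalities, Comput. Optim. Appl. 12 (1999) 31–40.

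[4] G. Barles, P. E. Souganidis: Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991) 271–283.

[5] H. Brézis, P.-L. Lions: Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[6] R. S. Burachik, B. F. Svaiter: A relative error tolerance for a family of generalized proximal point methods, Math. Oper. Res. 26 (2001) 816–831.

[7] C. Chen, M. Li, X. Yuan: Further study on the convergence rate of alternating direction method of multipliers with logarithmic-quadratic proximal regularization, J. Optim. Theory Appl. 166 (2015) 906–929.

[8] G. Gu, J. Yang: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020) 1905–1921.

[9] E. Hopf: The partial differential equation $u_t+uu_x=\mu u_{xx}$, Comm. Pure Appl. Math. 3 (1950) 201–230.

[10] E. Laude: All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization, arXiv:2602.15710 (2026).

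[11] P.-L. Lions, C. Villani: Régularité optimale de racines carrées, C. R. Acad. Sci. Paris Sér. I 321 (1995) 1537–1541.

[12] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[13] T. T. V. Nguyen, V. H. Nguyen, J.-J. Strodiot: A bundle interior proximal method for solving convex minimization problems, J. Convex Anal. 12 (2005) 95–111.

[14] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[15] P. J. S. Silva, J. Eckstein: Double-regularization proximal methods, with complementarity applications, Comput. Optim. Appl. 33 (2006) 115–156.

[16] M. Tao, X. Yuan: On the $O(1/t)$ convergence rate of alternating direction method with logarithmic-quadratic proximal regularization, SIAM J. Optim. 22 (2012) 1431–1448.

[17] P. Tseng, D. P. Bertsekas: On the convergence of the exponential multiplier method for convex programming, Math. Programming 60 (1993) 1–19.
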